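# Quadratic Convergence of an Extrapolated Variable Metric Proximal Point Algorithm for Subanalytic Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Matrix secant versions of the proximal point algorithm converge super-linearly with bounded proximation parameters when the solution is regular. We show that subanalytic operators can be accelerated without regularity. A deterministic algorithm is given that sees a maximal monotone operator $T$ on $\mathbb R^n$ only through approximate values of its resolvent at one fixed parameter. If $T$ has a zero, the iterates converge to the zero nearest the starting point. If the graph of $T$ is also semialgebraic or subanalytic, the convergence is Q-quadratic from every starting point that is not a solution, and the number of evaluations per iteration is bounded. Accuracy $\epsilon$ then takes $O(\log\log(1/\epsilon))$ evaluations of $O(\log(1/\epsilon))$ digits each, with constants depending on the problem and the starting point. No differentiability, error bound, uniqueness or strict complementarity is assumed. For deterministic methods, the number of evaluations is of optimal order, its constant must depend on $T$, and the bound fails if the unrestricted exponential function is admitted in the description of $T$.

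**Key Words** maximal monotone operator, proximal point algorithm, variable metric, secant methods, extrapolation, subanalytic sets, degenerate convex programming

## 1 INTRODUCTION

Burke and Qian [7] proposed the variable metric proximal point algorithm (VMPPA) for the inclusion

$$0\in T(z),$$

where $T$ is maximal monotone on $\mathbb R^n$. The classical proximal point algorithm is super-linear if $T^{-1}$ is Lipschitz at the origin and the proximation parameters diverge [20]. Large parameters, however, make the subproblems resemble the original problem. Qian and Burke [19] obtained a super-linear rate with a fixed parameter by means of BFGS and Broyden updates. They assume that $T^{-1}$ is single-valued and differentiable at the origin with a quadratic remainder, and that the parameter is large relative to this derivative. Their safeguard also needs an estimate of the distance to the solution. The goal they set is a super-linear method that works with inexact values and without strong smoothness hypotheses.

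Regularity can fail for very simple data. Solutions or multipliers may be nonunique, strict complementarity may be absent, or $T$ may be flat. Already for $T(z)=z^3$, the proximal point error is of order $k^{-1/2}$, and Newton's method is only linear.

In this paper we show that none of these degeneracies prevents acceleration. One algorithm, with any fixed proximation parameter and no information about $T$, converges quadratically for every subanalytic maximal monotone operator that has a zero. The work per iteration is bounded. This covers convex programs with analytic data, semidefinite programs that have a primal-dual solution, and projection onto an intersection of semialgebraic convex sets without a constraint qualification. Our hypothesis neither implies nor follows from that of [19]. The price is that an iteration uses a problem-dependent multiple of $n$ evaluations, at high precision.

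Earlier work gives either global convergence or a fast rate under regularity. Zhang, O'Donoghue and Boyd [25] prove global convergence of a safeguarded Anderson method. The SuperMann scheme [24] is globally convergent, and its Broyden version is super-linear under differentiability and regularity conditions at the limit. Jiang and Mokhtari [13] give explicit super-linear rates for smooth strongly monotone equations. Potra, Qi and Sun [17] treat secant methods for semismooth equations in one variable and for composite equations of known form. Nonisolated solutions are allowed by Charisopoulos and Davis [8], who use sharpness and generalized gradients, and by Lee and Wright [14], who use a Hölderian error bound and Jacobians. For general semialgebraic fixed point iterations the available rates are sublinear [4]; see also [12]. We know of no published super-linear result for all semialgebraic monotone operators that uses only resolvent values with bounded parameters.

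Our method follows Browder's regularization path [6]. Extrapolation along a path goes back to Fiacco and McCormick [11]. Fractional power expansions of paths have been used for degenerate complementarity problems [23], semidefinite programs [1] and stochastic games [2]. Here the exponents are unknown, so we fit a linear recurrence by regularized least squares, in the spirit of [22]. The corrector is a secant form of the semismooth Newton step [18], and its analysis uses the curve selection argument of [3].

Section 2 states the algorithm. Section 3 contains the convergence theorems and the lower bounds. Section 4 gives applications.

## 2 THE EXTRAPOLATED VARIABLE METRIC PROXIMAL POINT ALGORITHM

Fix $\lambda>0$ and a starting point $z^0$, and put

$$J=(I+\lambda T)^{-1},\qquad F=I-J,\qquad Z=T^{-1}(0).$$

Thus $-F$ is the operator called $D_k$ in [19]. The map $J$ is defined everywhere and is firmly nonexpansive [16]. The map $F$ is monotone and Lipschitz, its zero set is $Z$, and its range is $\lambda\operatorname{ran}T$. For $0<\mu\le1$ set

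$$F_\mu(x)=F(x)+\mu(x-z^0).$$

The following facts are classical.

**Lemma 2.1**

*(a) $F_\mu$ has exactly one zero $p(\mu)$, and*

$$\mu\|x-p(\mu)\|\le\|F_\mu(x)\|\le3\|x-p(\mu)\|\quad\text{for all }x.\tag{2.1}$$

*In particular, $\|F(p(\mu))\|=\mu\|p(\mu)-z^0\|\le\|F(z^0)\|$.*

*(b) As $\mu\downarrow0$, $F(p(\mu))$ tends to the element $\bar v$ of least norm in the closure of $\operatorname{ran}F$.*

*(c) If $Z\neq\emptyset$ and $\bar z$ is the point of $Z$ nearest $z^0$, then $\|p(\mu)-z^0\|\le\|\bar z-z^0\|$ and $p(\mu)\to\bar z$.*

**Proof.** The map

$$x\mapsto x-\frac{F_\mu(x)}{1+\mu}=\frac{J(x)+\mu z^0}{1+\mu}\tag{2.2}$$

is a contraction, so it has a unique fixed point $p=p(\mu)$. The identity $F_\mu(x)=(1+\mu)(x-p)-(J(x)-J(p))$ gives (2.1). Taking $x=z^0$ completes (a).

Since $p=z^0-F(p)/\mu$, monotonicity gives, for every $y$,

$$\|F(p)\|^2\le\langle F(p),F(y)\rangle+\mu\langle F(p)-F(y),z^0-y\rangle .$$

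Hence any cluster point $v$ of the bounded family $F(p(\mu))$ satisfies $\|v\|^2\le\langle v,w\rangle$ for all $w$ in the closure of $\operatorname{ran}F$. Then $\|w\|^2\ge\|v\|^2+\|w-v\|^2$, which proves (b).

Finally, $0\le\langle F(p),p-\bar z\rangle=-\mu\langle p-z^0,p-\bar z\rangle$ gives the bound in (c). Every cluster point of $p(\mu)$ is therefore a zero of $F$ no farther from $z^0$ than $\bar z$, and so equals $\bar z$. ■

The algorithm carries a *level* $\ell\in\{1,2,\dots\}$ and a *scale* $\tau$. The pair $(\ell,\tau)$ is *admissible* if $0<\tau\le2^{-\ell}$. It determines the numbers

$$t=\tau^{1/\ell},\qquad s=4+\lfloor\log_2\ell\rfloor,\qquad \eta=\tau^s,\qquad\sigma=\eta^s,\qquad\delta=\sigma^2 .$$

A *table* for $(\ell,\tau)$ is a list of points $x_i$, $\ell<i\le3\ell$, with

$$\|x_i-p(t^i)\|\le\eta .$$

The parameters $\mu=t^i$ in a table lie in $[\tau^3,\tau]$. Throughout this interval,

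$$\delta\le\eta\tau^{28}\le10^{-3}\mu^2\eta.\tag{2.3}$$

While a table for $(\ell,\tau)$ is being built, an evaluation at $x$ may return any vector $\tilde F(x)$ with

$$\|\tilde F(x)-F(x)\|\le\delta .$$

We write $\tilde F_\mu(x)=\tilde F(x)+\mu(x-z^0)$ and use the acceptance test

$$\|\tilde F_\mu(x)\|\le\mu\eta/2.\tag{2.4}$$

By (2.1) and (2.3), a point that passes this test is within $\eta$ of $p(\mu)$.

Fix a sequence $d_1,d_2,\dots$ that is dense in the unit ball, and let $e_1,\dots,e_n$ be the coordinate vectors. The algorithm uses three procedures.

**Plain Iteration:** For each $\mu=t^i$, $\ell<i\le3\ell$, start at $x=z^0$ and repeat $x\leftarrow x-\tilde F_\mu(x)/(1+\mu)$ until (2.4) holds. Call the result $x_i$.

**Prediction:** Given a table, put $u_i=t^i(x_i-z^0)$. For $c\in\mathbb R^\ell$ write

$$(R_cu)_i=u_i-\sum_{j=1}^{\ell}c_ju_{i-j}.$$

Let $c$ minimize

$$\sum_{i=2\ell+1}^{3\ell}\|(R_cu)_i\|^2+\ell\eta^2\|c\|^2 .\tag{2.5}$$

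For $i=3\ell+1,\dots,6\ell$, set $u_i=\sum_{j}c_ju_{i-j}$ and $x_i=z^0+t^{-i}u_i$.

**Secant Correction:** Given $\mu$ and $x$, perform the following step $s$ times. For each $j=1,\dots,\ell$, put $y=x+j\eta d_\ell$ and define the matrix $A$ by the secant equations

$$A(\sigma e_m)=\tilde F(y+\sigma e_m)-\tilde F(y),\qquad m=1,\dots,n.$$

If $H=(A+\mu I)^{-1}$ exists, form the candidate

$$y-H\tilde F_\mu(y).\tag{2.6}$$

Among $x$ and these candidates, take as the new $x$ one with the least value of $\|\tilde F_\mu\|$.

**The Extrapolated VMPPA:** *Set $(\ell,\tau)=(1,1/2)$ and build a table by Plain Iteration. For $k=1,2,\dots$:*

1°. *Set $z^k=x_{3\ell}$ and $\tau_k=\tau$. Extend the table by Prediction.*

2°. *For $\ell<i\le3\ell$, apply Secant Correction with $\mu=t^{2i}$ to the point $x_{2i}$. Use the values of $\eta,\sigma,\delta$ that belong to $(\ell,\tau^2)$.*

3°. *If all the results pass (2.4) with these values, take them as the new table and replace $(\ell,\tau)$ by $(\ell,\tau^2)$. Otherwise, replace $(\ell,\tau)$ by $(\ell+1,\tau/2)$ and build a new table by Plain Iteration.*

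In the second case of Step 3° we say that the iteration *fails*.

**Remarks.**

1) Only the resolvent at the given $\lambda$ is evaluated. The parameter $\mu$ enters through vector arithmetic alone.

2) Step (2.6) is a VMPPA step for the regularized equation. The shifts $j\eta d_\ell$ are needed because the whole path may lie in the set where $F$ is not differentiable.

3) Sampling at $\mu=t^i$ turns each power of $\mu$ into a geometric sequence in $i$. This is why one linear recurrence can represent a sum of unknown powers.

## 3 QUADRATIC CONVERGENCE

### 3.1 Structural Hypotheses

**Definition 3.1** *A subset of $\mathbb R^m$ is called definable if it is definable in the o-minimal structure $\mathbb R_{\rm an}^{\mathbb R}$. That is, it is described by a first-order formula built from polynomial inequalities, real analytic functions restricted to compact boxes, and powers $x^\gamma$ with $x>0$, $\gamma\in\mathbb R$. A map is definable if its graph is.*

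Semialgebraic sets and bounded subanalytic sets are definable. Our rate theorem needs only one of the following two hypotheses.

**(H1)** The graph of $T$ is definable.

**(H2)** $Z\ne\emptyset$, and the part of the graph of $T$ in some ball about $(\bar z,0)$ is definable.

Every operator with a subanalytic graph and a zero satisfies (H2). We use the following results; see [9, 10], and [15] for (D2).

**(D1)** Sets and functions given by first-order formulas in definable data are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection.

**(D2)** A definable function $f$ of $\mu>0$ either vanishes for all small $\mu$, or has, for small $\mu$, the form

$$f(\mu)=\mu^{\gamma_0}G(\mu^{\gamma_1},\dots,\mu^{\gamma_\nu}).$$

Here $\gamma_0\in\mathbb R$, $\gamma_1,\dots,\gamma_\nu>0$, and $G$ is a convergent power series with $G(0)\neq0$. In particular, if $f>0$, then $f(\mu)>\mu^K$ for some integer $K\ge1$ and all small $\mu$.

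**(D3)** A definable map on $\mathbb R^n$ is $C^1$ outside a closed, nowhere dense, definable set.

**(D4)** Let $\Sigma\subset\mathbb R^n$ be definable and nowhere dense. Then there are an integer $N$ and a nonempty open cone of nonzero vectors $d$ such that every line parallel to such a $d$ meets $\Sigma$ in fewer than $N$ points.

Statement (D4) combines the good directions lemma [9, Chapter 7] with uniform finiteness [9, Chapter 3]. The good directions form a dense definable cone, which therefore has interior points.

Under (H1), put $U=\mathbb R^n$. Under (H2), let $U$ be a small closed ball about $\bar z$. The graph of $F$ is the image of the graph of $T$ under $(z,w)\mapsto(z+\lambda w,\lambda w)$, and $F$ is continuous. Hence $F|_U$ is definable in both cases. Let $\hat F$ be $F$ composed with the projection onto $U$. Then $\hat F$ is definable and Lipschitz on $\mathbb R^n$.

By Lemma 2.1, $\hat F=F$ on a ball of fixed radius about $p(\mu)$ for all small $\mu$. For these $\mu$, $p(\mu)$ is the unique zero of $F_\mu$ in $U$, so $p$ is definable near $0$. Let $\Sigma$ be the set given by (D3) for $\hat F$.

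**Lemma 3.1** *Assume (H1) or (H2).*

*(a) There is an integer $K\ge1$ such that, for all small $\mu$ and all $y\notin\Sigma$ with $\|y-p(\mu)\|\le\mu^K$,*

$$\|\hat F(y)-\hat F(p(\mu))-\hat F'(y)(y-p(\mu))\|\le\mu^4\|y-p(\mu)\|.\tag{3.1}$$

*(b) There are positive integers $N,M$ and a closed ball $E$ of positive radius in the unit ball with the following property. For all small $h>0$, all $d\in E$, and all $x$ with $\|x-z^0\|\le1/h$, some point $y=x+jhd$ with $1\le j\le N$ satisfies*

$$y'\notin\Sigma\quad\text{and}\quad\|\hat F'(y')-\hat F'(y)\|\le h\qquad\text{whenever }\|y'-y\|\le h^M.\tag{3.2}$$

**Proof.** (a) Fix $\mu$ and put $p=p(\mu)$. We first show, as in [3], that (3.1) holds on some neighborhood of $p$. If not, (D1) gives a definable curve $y(r)\notin\Sigma$ with $\|y(r)-p\|=r$ along which (3.1) fails for all small $r>0$. Put $g(r)=\hat F(y(r))-\hat F(p)$.

By (D2), every definable function $f(r)=O(r)$ satisfies $f'(r)-f(r)/r\to0$. This applies to the components of $y-p$ and of $g$. Since $g'=\hat F'(y)y'$ and $\hat F'$ is bounded,

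$$\frac{g-\hat F'(y)(y-p)}{r}=\Big(\frac gr-g'\Big)+\hat F'(y)\Big(y'-\frac{y-p}{r}\Big)\to0,$$

a contradiction. The supremum of the radii in $(0,1]$ within which (3.1) holds is therefore a positive function of $\mu$. It is definable, so it exceeds $\mu^K$ for small $\mu$ by (D2).

(b) Take $N$ from (D4), and take $E$ inside the cone given there. Fix $h$. For each pair $(x,d)$, one of the $N$ points $y=x+jhd$ is outside $\Sigma$. Choose $\varrho>0$ so that the ball of radius $2\varrho$ about $y$ misses $\Sigma$ and $\hat F'$ varies by at most $h$ on it. Then (3.2), with $\varrho$ in place of $h^M$, holds for all pairs near $(x,d)$.

The set of pairs is compact, so one positive radius serves for all of them. The supremum of such radii in $(0,1]$ is a positive definable function of $h$. By (D2) it exceeds $h^M$ for small $h$. ■

### 3.2 Global Convergence

No structural hypothesis is needed for the following result.

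**Theorem 3.1** *For every maximal monotone $T$, the algorithm is well defined and $F(z^k)\to\bar v$. If $Z\neq\emptyset$, then $z^k\to\bar z$. In that case, for $0<\epsilon\le1/2$, an iterate with $\|F(z^k)\|\le\epsilon$ is found within*

$$O\big((n+\epsilon^{-1})\log^4(1/\epsilon)\big)$$

*evaluations, where the constant depends only on $\Delta=\|z^0-\bar z\|$.*

**Proof.** By the contraction property of (2.2), after $m$ steps of Plain Iteration,

$$\|x-p(\mu)\|\le(1+\mu)^{-m}\|F(z^0)\|/\mu+\delta/\mu .$$

By (2.1) and (2.3), the test (2.4) is passed within

$$O\Big(\mu^{-1}\log\big(2+\|F(z^0)\|/(\mu^2\eta)\big)\Big)\tag{3.3}$$

steps. Both cases of Step 3° thus produce an admissible pair and a table for it. Consequently,

$$\tau_{k+1}\le\tau_k/2,\qquad\|z^k-p(\tau_k^3)\|\le\tau_k^4.\tag{3.4}$$

The convergence statements now follow from Lemma 2.1.

If $Z\ne\emptyset$, then $\|F(z^0)\|\le2\Delta$ and $\|F(z^k)\|\le\Delta\tau_k^3+2\tau_k^4\le(\Delta+1)\tau_k^3$. It suffices to count the initial table and the iterations with $\tau_k^3>\epsilon/(\Delta+1)$. There are $O(\log(1/\epsilon))$ of these, and in each of them $\ell$ and $s$ are $O(\log(1/\epsilon))$.

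Step 2° uses at most

$$2s\ell^2(n+3)\tag{3.5}$$

evaluations. After a failure, Plain Iteration is run for $O(\ell)$ values $\mu\ge\tau_k^3/8$. By (3.3), each run takes $O(\epsilon^{-1}s\log(1/\epsilon))$ evaluations. Adding these counts gives the bound. ■

### 3.3 The Rate of Convergence

We show that Prediction loses only a fixed power of $\tau$, and that Secant Correction needs a starting error of only a fixed power of $\tau$. Neither power depends on the level, whereas the exponent $s$ grows with it.

**Lemma 3.2** *Assume (H1) or (H2). There is a constant $B_1$ such that, for all large $\ell$, all admissible $(\ell,\tau)$ and every table, Prediction gives*

$$\|x_i-p(t^i)\|\le\tau^{s-B_1},\qquad\ell<i\le6\ell .$$

**Proof.** The function $u(\mu)=\mu(p(\mu)-z^0)$ is bounded, and it is definable near $0$. Apply (D2) to its components and pool the positive exponents into one vector $\gamma$. This gives $\mu_1\in(0,1)$ such that

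$$u(\mu)=\sum_{\alpha\in\mathbb N^\nu}b_\alpha\mu^{\alpha\cdot\gamma}\quad(0<\mu\le\mu_1),\qquad C_0:=\sum_\alpha\|b_\alpha\|\mu_1^{\alpha\cdot\gamma}<\infty ,$$

where $\alpha=0$ is allowed. Put

$$\Lambda=\{\alpha:\alpha\cdot\gamma\le2s\},\qquad v_i=\sum_{\alpha\in\Lambda}b_\alpha t^{i\,\alpha\cdot\gamma}\quad(i\in\mathbb Z).$$

For large $\ell$ we have $\tau\le\mu_1^2$. We also have $|\Lambda|\le\ell$, because $|\Lambda|=O(s^\nu)$ and $s=O(\log\ell)$. For $i>\ell$,

$$\|u(t^i)-v_i\|\le C_0(\tau/\mu_1)^{2s}\le C_0\eta.\tag{3.6}$$

Hence $\|u_i-v_i\|\le(C_0+1)\eta$ for $\ell<i\le3\ell$.

*An exact recurrence.* Define $c^*\in\mathbb R^\ell$ by

$$1-\sum_{j=1}^\ell c_j^*X^j=\prod_{\alpha\in\Lambda}(1-t^{\alpha\cdot\gamma}X).$$

Then $R_{c^*}v=0$. Since $t\le1/2$,

$$1+\|c^*\|_1\le\prod_{\alpha\in\Lambda}(1+t^{\alpha\cdot\gamma})\le\exp\Big(\sum_{\alpha\in\mathbb N^\nu}2^{-\alpha\cdot\gamma}\Big)=:C_1<\infty .$$

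Put $Q=C_1(C_0+2)$. This number depends on neither $\ell$ nor $\tau$.

*The fitted recurrence.* The value of (2.5) at $c^*$ is at most $\ell\eta^2Q^2$. Hence the minimizer satisfies $\|c\|\le Q$, and $\|(R_cu)_i\|\le\sqrt\ell\,Q\eta$ for $2\ell<i\le3\ell$. For the same indices,

$$\|(R_cv)_i\|\le\sqrt\ell\,Q\eta+(1+\sqrt\ell\,Q)(C_0+1)\eta\le3\sqrt\ell\,Q^2\eta.\tag{3.7}$$

*Propagation of errors.* Suppose that $a\in\mathbb R^\ell$ has $|a_j|\le Q$ for all $j$. Suppose also that a sequence $g$ satisfies $\|g_i\|\le\beta$ for $2\ell<i\le3\ell$ and $\|(R_ag)_i\|\le\beta$ for $3\ell<i\le6\ell$. We claim that

$$\|g_i\|\le(1+Q)^{4\ell}\beta,\qquad2\ell<i\le6\ell.\tag{3.8}$$

Indeed, let $S_i=\beta+Q\sum_{2\ell<m\le i}\|g_m\|$. Then $S_{3\ell}\le(1+Q)^\ell\beta$. For $3\ell\le i<6\ell$ we have $\|g_{i+1}\|\le S_i$, and so $S_{i+1}\le(1+Q)S_i$. This proves (3.8).

The operators $R_c$ and $R_{c^*}$ commute, so $R_{c^*}(R_cv)=0$. By (3.7) and (3.8) with $a=c^*$,

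$$\|(R_cv)_i\|\le3\sqrt\ell\,Q^2(1+Q)^{4\ell}\eta,\qquad2\ell<i\le6\ell.$$

For $i>3\ell$ we have $(R_c(u-v))_i=-(R_cv)_i$. A second application of (3.8), with $a=c$, bounds $u_i-v_i$. Together with (3.6), it gives

$$\|x_i-p(t^i)\|=t^{-i}\|u_i-u(t^i)\|\le4\sqrt\ell\,Q^2(1+Q)^{8\ell}\,\tau^{s-6}.$$

The factor multiplying $\tau^{s-6}$ is at most a fixed power of $2^\ell$, and $2^\ell\le1/\tau$. ■

**Lemma 3.3** *Assume (H1) or (H2), and put $B_2=3K+6$. The following holds for all large $\ell$ with $d_\ell\in E$ and all admissible $(\ell,\tau)$. If $\mu\in[\tau^3,\tau]$ and $\|x-p(\mu)\|\le\tau^{B_2}$, then the result of Secant Correction passes (2.4).*

**Proof.** Recall that $\tau\le2^{-\ell}$ and that $s\to\infty$ with $\ell$. Each estimate below therefore holds for large $\ell$, uniformly in $\tau$ and $\mu$.

Write $p=p(\mu)$, $r(x)=\|F_\mu(x)\|$ and $\bar r=\tau^{3K+4}$. Initially $r(x)\le\bar r$ by (2.1).

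Consider a step from any $x$ with $r(x)\le\bar r$. Then

$$\|x-p\|\le\bar r/\mu\le\mu^K/2,\qquad\|x-z^0\|\le1+\|F(z^0)\|/\mu\le1/\eta .$$

Apply Lemma 3.1(b) with $h=\eta$. Since $N\le\ell$, one of the points $y$ used in this step satisfies (3.2). Moreover $\|y-x\|\le N\eta\le\mu^K/2$, so (3.1) holds at $y$. On the ball of radius $\eta^M$ about $y$ we have $\hat F=F$.

Since $s>M$, the points $y+\sigma e_m$ lie in this ball. Each column of $A-F'(y)$ thus has norm at most $\eta+2\delta/\sigma\le3\eta$, and

$$\|A-F'(y)\|\le3\sqrt n\,\eta\le\tau^{12}\le\mu^4.$$

As $J$ is nonexpansive, $\|(F'(y)+\mu I)w\|=\|(1+\mu)w-J'(y)w\|\ge\mu\|w\|$ for all $w$. Therefore $H$ exists and $\|H\|\le2/\mu$.

The corresponding candidate $x'$ satisfies

$$(A+\mu I)(x'-p)=A(y-p)-\big(\tilde F(y)-F(p)\big).$$

By (3.1), the right side has norm at most $2\mu^4\|y-p\|+\delta$. Using (2.1) and $\|y-p\|\le r(x)/\mu+N\eta$, we obtain

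$$r(x')\le12\mu^2r(x)+12N\mu^3\eta+6\delta/\mu .$$

The selected point $x^+$ has $r(x^+)\le r(x')+2\delta$. In view of (2.3),

$$r(x^+)\le\tau\,r(x)+\mu\eta/16 .$$

Since $\eta\le\bar r$, this gives $r(x^+)\le\bar r$, so the estimate applies at every step. After $s$ steps,

$$r(x)\le\tau^s\bar r+\mu\eta/8\le\mu\eta/4 .$$

The computed residual exceeds this by at most $\delta$, and (2.4) holds. ■

**Theorem 3.2** *Let $T$ be maximal monotone and satisfy (H1) or (H2). Let $\{z^k\}$ be generated by the extrapolated VMPPA. Then the following hold.*

*(i) There is an integer $\ell_*$, independent of the evaluation errors, such that fewer than $\ell_*$ iterations fail. Every other iteration uses $O(n)$ evaluations and $O(n^3)$ arithmetic operations, with constants depending only on $\ell_*$.*

*(ii) If $Z\neq\emptyset$ and $z^0\notin Z$, then $z^k$ converges Q-quadratically to the solution $\bar z$ nearest $z^0$. More precisely,*

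$$\lim_{k\to\infty}\frac{\|z^{k+1}-\bar z\|}{\|z^k-\bar z\|^2}\quad\text{exists and is finite.}$$

*(iii) Whether or not $Z$ is empty, $\|F(z^k)-\bar v\|\le C\theta^{2^k}$ for some $C>0$ and $\theta\in(0,1)$.*

*Accuracy $\epsilon$ in (ii) or (iii) is reached with $O(\log\log(1/\epsilon))$ evaluations and arithmetic operations. The evaluation tolerances needed are no smaller than a fixed power of $\epsilon$. The integer $\ell_*$ and the constants depend on $T$, $\lambda$, $z^0$ and the sequence $\{d_\ell\}$.*

**Proof.** The dense sequence $\{d_\ell\}$ enters $E$ infinitely often. Choose $\ell_*$ with $d_{\ell_*}\in E$, so large that Lemmas 3.2 and 3.3 apply and $s\ge B_1+2B_2$.

Consider any iteration at level $\ell_*$. By Lemma 3.2, the starting points in Step 2° have errors at most $\tau^{s-B_1}\le(\tau^2)^{B_2}$. By Lemma 3.3 for the pair $(\ell_*,\tau^2)$, all the results pass (2.4). Thus no iteration fails at this level. The level starts at one and changes only by increasing by one at a failure, so it never exceeds $\ell_*$.

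The evaluations are counted in (3.5). The arithmetic is dominated by at most $2s\ell^2$ linear systems of order $n$ and the least squares problem (2.5). This proves (i). It also shows that

$$\tau_{k+1}=\tau_k^2\quad\text{for all large }k.\tag{3.9}$$

In the setting of (ii),

$$2\|p(\mu)-\bar z\|\ge\|F(p(\mu))\|=\mu\|p(\mu)-z^0\|,$$

and $\|p(\mu)-z^0\|$ has a positive limit. By (D2),

$$p(\mu)-\bar z=\mu^\kappa(b+o(1))\quad\text{with }b\ne0\text{ and }0<\kappa\le1 .$$

Since $\tau_k^4=o(\tau_k^{3\kappa})$, (3.4) gives $\|z^k-\bar z\|=\tau_k^{3\kappa}(\|b\|+o(1))$. By (3.9), the limit in (ii) is $1/\|b\|$.

The function $F(p(\mu))-\bar v$ is definable near $0$ and tends to zero. By (D2) it is bounded by a positive power of $\mu$. Now (3.4) and (3.9) give (iii).

Finally, the errors in (ii) and (iii) are bounded by a fixed positive power of $\tau_k$ for large $k$. The tolerance in iteration $k$ is $\tau_k^{4s^2}$ for large $k$, and $s$ is bounded. The remaining assertions follow from (3.9). ■

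### 3.4 Lower Bounds

By a *deterministic method* we mean any rule that chooses $x_k$ from the exact values $F(x_1),\dots,F(x_{k-1})$. Its proposed solutions are counted among the points $x_k$. Let $\mathbb R_{\rm an,exp}$ be the o-minimal structure generated by the restricted analytic functions and the unrestricted exponential function.

**Theorem 3.3** *Let $n=1$, and fix $\lambda>0$ and a deterministic method. In each of the following statements, $\lambda T$ can be taken single-valued on $\mathbb R$ with all difference quotients in $[1/3,1]$.*

*(i) For every $\rho>1$, there are an operator $T$ with subanalytic, definable graph and a constant $C$ such that $|F(x_k)|\ge\exp(-C\rho^k)$ for all $k$.*

*(ii) There are an operator $T$ definable in $\mathbb R_{\rm an,exp}$ and a constant $C$ such that $|F(x_k)|\ge\exp(-Ck^2\log k)$ for all $k\ge2$.*

*The same bounds hold for $|x_k-\bar z|$.*

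**Proof.** We perturb the problem without changing earlier answers, as in [5]. On $(0,1]$ define

$$\varphi(y)=y^{1/q},\quad\psi(\xi)=\xi^{-q}\qquad\text{for (i)},$$

$$\varphi(y)=\frac1{1-\log y},\quad\psi(\xi)=\exp(1/\xi-1)\qquad\text{for (ii)}.$$

The positive integer $q$ will be chosen below. In both cases $\psi(\varphi(y))=1/y$, $\varphi(1)=1$ and $0\le y\varphi'(y)\le1$.

We construct $G=F^{-1}$ as a limit of functions $G_k$, starting with $G_0(y)=3y$. Suppose that nonzero answers $y_1,\dots,y_{k-1}$ have been given, and let $x_k$ be the next query. Let $P_k$ be the polynomial interpolating $\psi$ at the distinct points among $1$ and the $\varphi(|y_j|)$ with $j<k$, $|y_j|<1$. Let $\|P_k\|\ge1$ be its maximum modulus on the complex disc $|\zeta|\le2$. Put

$$h_k(0)=1,\qquad h_k(y)=1-|y|P_k(\varphi(|y|))\ \ (0<|y|\le1),\qquad h_k(y)=0\ \ (|y|\ge1).$$

This function is continuous and vanishes at $y_1,\dots,y_{k-1}$. By Cauchy's estimate, it has Lipschitz constant at most $2\|P_k\|$.

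Set $\epsilon_k=2^{-k-1}/\|P_k\|$ and $G_k=G_{k-1}\pm\epsilon_kh_k$, with the sign chosen so that $|x_k-G_k(0)|\ge\epsilon_k$. All difference quotients of $G_k$ lie in $[2,4]$. We answer $y_k=G_k^{-1}(x_k)$, and note that $|y_k|\ge\epsilon_k/4$.

The $G_k$ converge uniformly to a function $G$ with difference quotients in $[2,4]$ and $G(y_k)=x_k$ for every $k$. Define $\lambda T=(G-I)^{-1}$. Then $F=G^{-1}$, so all answers are correct, and $|x_k-\bar z|\ge2|y_k|$.

For $|y|\ge1$ we have $G(y)=3y$. For $0<|y|\le1$,

$$G(y)=G(0)+3y-|y|\,g(\varphi(|y|)),$$

where $g=\sum\pm\epsilon_kP_k$ is analytic on $|\zeta|<2$. Hence $T$ belongs to the required class.

It remains to estimate $L_k=\max\{0,-\log|y_1|,\dots,-\log|y_k|\}$, with $L_0=0$. The least node of $P_k$ is $\xi_*=\varphi(e^{-L_{k-1}})$. For $0<\vartheta<1$, express the divided differences of $\psi$ by Cauchy's formula on the boundary of the rectangle

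$$\vartheta\xi_*\le\operatorname{Re}\zeta\le2,\qquad|\operatorname{Im}\zeta|\le1.$$

This contour has length at most $8$. On it, $|\psi(\zeta)|\le\psi(\vartheta\xi_*)$, and $|\zeta-\xi|\ge(1-\vartheta)\xi$ for each node $\xi$. There are at most $k$ nodes, so Newton's interpolation formula gives

$$\|P_k\|\le3^k\,\psi(\vartheta\xi_*)\,(1-\vartheta)^{-k}\prod_{\text{nodes }\xi}\xi^{-1}.\tag{3.10}$$

For (i), take $\vartheta=1/2$, so that $\psi(\vartheta\xi_*)=2^qe^{L_{k-1}}$. From (3.10) and $|y_k|\ge\epsilon_k/4$,

$$L_k\le L_{k-1}+\frac1q\sum_{j<k}L_j+C'k$$

for a constant $C'$ depending on $q$. Choose $q$ with $1/\rho+1/(q(\rho-1))<1$. Induction then gives $L_k\le C\rho^k$ for large enough $C$.

For (ii), take $\vartheta=1/(1+\xi_*)$. Then $\psi(\vartheta\xi_*)=e^{1+L_{k-1}}$ and $(1-\vartheta)^{-1}=2+L_{k-1}$. Every node satisfies $1/\xi\le1+L_{k-1}$. Hence

$$L_k\le L_{k-1}+2k\log(2+L_{k-1})+C'k .$$

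Summing gives $L_k\le2k^2\log(2+L_k)+C'k^2$, and therefore $L_k=O(k^2\log k)$. ■

**Remark.** By (i), at least $\log\log(1/\epsilon)/\log\rho-O(1)$ evaluations may be needed. Thus the count in Theorem 3.2 has the optimal order. Since $\rho$ is arbitrary, its leading constant cannot be bounded in terms of the dimension and the condition number. By (ii), the theorem does not extend to all o-minimal structures.

## 4 APPLICATION TO CONVEX PROGRAMMING AND GAMES

### 4.1 Three Algorithms

Consider the program

$$\min\{f_0(x)\mid x\in C,\ f_i(x)\le0,\ i=1,\dots,m\},\tag{P}$$

where $C$ is nonempty, closed and convex, and the functions $f_i:C\to\mathbb R$ are lower semicontinuous and convex. Rockafellar [21] associates with (P) a primal, a dual and a minimax operator. Their zeros are the primal solutions, the dual solutions and the saddle points of the Lagrangian. Each operator is maximal monotone when it has a zero. Their resolvents are, respectively, one step of proximal minimization, of the method of multipliers, and of the proximal method of multipliers.

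**Corollary 4.1** *If $C$ and the $f_i$ are definable, Theorem 3.2 applies to each of the three operators that has a zero. If $C$ is definable and the $f_i$ are convex and real analytic on $\mathbb R^n$, it applies to the primal and minimax operators whenever they have a zero.*

**Proof.** In the first case the three graphs are given by first-order formulas in the data, so (H1) holds. In the second case, a bounded part of the primal or minimax graph is determined by $C$ and the restrictions of the $f_i$ to a compact box. Hence (H2) holds. ■

### 4.2 Projection Problems and Semidefinite Programming

Every firmly nonexpansive map $J$ on $\mathbb R^n$ is the resolvent of the maximal monotone operator $J^{-1}-I$. The algorithm can therefore be applied to any definable map of this kind.

**Corollary 4.2** *Let $C_1,\dots,C_m$ be closed convex definable sets with nonempty intersection. For each $z^0$, the algorithm finds the projection of $z^0$ onto $\bigcap C_i$ to accuracy $\epsilon$ with $O(\log\log(1/\epsilon))$ projections onto the individual sets. The constant depends on the sets and on $z^0$.*

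**Proof.** The average of the $m$ projections is definable and firmly nonexpansive, and its fixed point set is $\bigcap C_i$. Apply Theorem 3.2. If $z^0$ is already in the intersection, use (3.4) and (3.9) with $p\equiv z^0$. ■

For a semidefinite program, let $C_1$ be the affine set given by the primal equations, the dual equations and the equation of zero duality gap. Let $C_2$ impose the two cone constraints. If a primal-dual solution with zero gap exists, the one of least norm is computed with $O(\log\log(1/\epsilon))$ projections onto the semidefinite cone. Strict feasibility, strict complementarity and nondegeneracy are not required.

### 4.3 Other Norms and Stochastic Games

**Proposition 4.1** *Let $J:\mathbb R^n\to\mathbb R^n$ be definable and nonexpansive in a definable norm. Run the algorithm with this norm, keeping the Euclidean norm in (2.5). Then parts (i) and (iii) of Theorem 3.2 hold with $\bar v=\lim_{\mu\downarrow0}F(p(\mu))$. If $J$ has a fixed point and $J(z^0)\ne z^0$, then $z^k$ converges Q-quadratically to a fixed point.*

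**Proof.** Lemma 2.1(a) uses only nonexpansiveness. The function $F(p(\mu))$ is bounded and definable, so it has a limit by (D2). If $J(z)=z$, then (2.1) gives $\|z-p(\mu)\|\le\|z-z^0\|$. In that case $p(\mu)$ also has a limit, which is a fixed point. These facts replace Lemma 2.1(b) and (c).

The proofs of (3.4), of Lemmas 3.1–3.3 and of Theorem 3.2 make no other use of monotonicity. Equivalence of norms introduces fixed factors in the estimates derived from (2.5) and in the columnwise estimate of $A-F'(y)$. These change only $Q$, $B_1$ and the required size of $\ell$. ■

For example, the Shapley operator $J$ of a finite zero-sum stochastic game is semialgebraic and nonexpansive in the maximum norm. With $z^0=0$, the vector $\mu p(\mu)$ is the normalized value for the discount factor $1/(1+\mu)$. Its limit is the asymptotic value of the game [2]. Thus $J(z^k)-z^k$ converges R-quadratically to that value, with a bounded number of evaluations of $J$ per iteration.

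Two issues remain open. First, the quadratic rate is asymptotic. We give no bound on $\ell_*$, the arithmetic outside the evaluations is assumed exact, and no numerical experiments are reported. A practical implementation would need less conservative tolerances. Second, problems involving the exponential cone need not satisfy (H1) or (H2). Theorem 3.3(ii) rules out a guaranteed order greater than one on $\mathbb R_{\rm an,exp}$, but it leaves open whether the residual can always be made to converge super-linearly there.
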